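# The Exact Price of Outliers in $\ell_1$ Tensor Train Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor train (TT) of order $N$, mode size $d$ and rank $r$ has about $n=N(d-1)r^2$ degrees of freedom. Qin and Zhu showed that minimizing an $\ell_1$ loss recovers it from $O(n\log N)$ Gaussian measurements in spite of outliers. We ask how many measurements the $\ell_1$ loss really needs for a given number of outliers. As $N\to\infty$, we prove that there is a sharp threshold at
$$m^\star=n\Big(1+\frac{\log N}{2I}\Big),$$
where $I$ is an explicit large-deviation exponent of the outlier model. Above $m^\star$, any fixed tensor is recovered exactly. Below $m^\star$, outliers can make the error arbitrarily large for every tensor. Recovery of all tensors at once has its threshold at $2m^\star$. For fixed $d$ and $r$, a single outlier doubles the required number of measurements from $n$ to $2n$. A constant fraction of outliers costs a factor of order $\log N$, although $O(n)$ measurements still determine the tensor. We also find the exact limits of the sharpness and $\ell_1/\ell_2$-restricted isometry constants.

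## 1 Introduction

Many tasks in signal processing and quantum tomography amount to reconstructing a high-order tensor from a few linear measurements, some of which are grossly wrong. One observes
$$\boldsymbol y=\mathcal A(\mathcal X^\star)+\boldsymbol s\in\mathbb R^m,\qquad \mathcal A(\mathcal X)=\big(\langle\mathcal A_j,\mathcal X\rangle\big)_{j=1}^m ,$$
where $\mathcal X^\star\in\mathbb R^{d\times\cdots\times d}$ has order $N$ and $\boldsymbol s$ is sparse, with entries of any size. Throughout, the $\mathcal A_j$ have independent standard Gaussian entries. The signal belongs to the set $\mathbb T_r$ of tensors whose TT ranks [2] are at most $r$. To leading order, the dimension of this set is
$$n=N(d-1)r^2 .$$
Qin and Zhu [1] estimate $\mathcal X^\star$ with the $\ell_1$ loss. With the ranks bounded by $r$, their program is
$$\min_{\mathcal X\in\mathbb T_r} f(\mathcal X)=\frac1m\|\mathcal A(\mathcal X)-\boldsymbol y\|_1. \tag{1}$$
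Using an $\ell_1/\ell_2$-restricted isometry property (RIP) and a sharpness inequality, they show that $O(n\log N)$ measurements suffice when a fixed set containing a fraction $p<1/2$ of the measurements is corrupted.

**Our goals and main results.** We ask what outliers cost in (1). If $\mathbb T_r$ were a linear space of dimension $n$, then $\alpha n$ measurements would correct a constant fraction of outliers for any $\alpha>1$ [3]. Low-rank matrices likewise need only a constant oversampling factor [8]. This suggests that the logarithm in [1] is a loss in the proof, and that a few outliers should be almost free.

Both guesses are wrong. For an outlier model with exponent $I$ (defined in Section 3.1), Theorem 3 shows that (1) has a sharp threshold at
$$m^\star=n\Big(1+\frac{\log N}{2I}\Big). \tag{2}$$
This formula covers everything from one outlier to a constant fraction, with fixed or adversarial locations. Table 1 lists the main cases.

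| Outliers | Sufficient by [1] | Sharp threshold, fixed $\mathcal X^\star$ |
|---|---|---|
| one | $O(n\log N)$ | $2n$ |
| $N^{\vartheta}$, $0<\vartheta<1$ | $O(n\log N)$ | $\frac{2-\vartheta}{1-\vartheta}\,n$ |
| fraction $p<1/2$, fixed locations | $O\big(n\log N/(1-2p)^2\big)$ | $n\log N/(2I_{\rm loc}(p))$ |
| fraction $p<0.239\ldots$, adversarial locations | not treated | $n\log N/(2I_{\rm adv}(p))$ |

*Table 1. Thresholds up to a factor $1+o(1)$. The first two rows assume $dr=N^{o(1)}$. The exponents are given in Lemma 3. Every threshold doubles if all $\mathcal X^\star$ must be recovered at once.*

The logarithm is caused by the $\ell_1$ loss, since about $n+2k$ measurements determine $\mathcal X^\star$ in the presence of $k$ outliers (Proposition 1). Our second result, Theorem 2, replaces the bounds of [1] on the sharpness and $\ell_1/\ell_2$-RIP constants by their exact limits.

Both results rest on two geometric estimates with matching leading constants. The first is a covering bound for normalized differences of tensor trains, which holds regardless of conditioning. The second is the construction of a random tensor train whose independent copies are almost orthogonal.

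**Related works.** For linear spaces, the thresholds of $\ell_1$ decoding are well understood. The distinction between fixed signs, fixed locations and adversarial locations follows Donoho [4]; see also [7]. The constant $0.239$ is due to Dwork, McSherry and Talwar [5], and was extended to sparse regression in [6]. For nonconvex low-rank models, the results closest to ours are the sufficient conditions in [1, 8] and the RIP bounds in [9, 10]. These have unspecified constants and no matching converse in $N$. We know of no earlier sharp threshold for (1).

For rank one, a logarithm of the order is known to appear in the injective norm of a Gaussian tensor. Two-sided bounds up to constants for qubits are in [12], and Dartois and McKenna [11] prove the upper bound $(1+o(1))\sqrt{N(d-1)\log N}$ for fixed $d$. General covering bounds for polynomial images are given in [13]. They involve the logarithm of the ambient dimension, which is too costly here.

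We borrow several ideas. Khavari and Rabusseau [14] applied Warren's theorem [15] to tensor networks, and obtained lower bounds by making the entries of a core appear as entries of the tensor. Bounding a packing by random separation goes back to Dudley [16]. The orthogonality of successive errors is that of the TT-SVD [2]. The second-moment calculation is guided by Derrida's random energy model [17].

**Notation.** Tensors are calligraphic, and matrices and vectors are bold. A unit tensor has Frobenius norm one. We write $\gamma$ for the standard Gaussian measure, $\boldsymbol g$ for a standard Gaussian vector, $g$ for a standard Gaussian scalar, and $\Phi$ for the distribution function of $g$. We set
$$\Lambda(t)=\log\mathbb E e^{t|g|}=\tfrac{t^2}2+\log(2\Phi(t)),\qquad \Lambda_p(t)=p\Lambda(t)+(1-p)\Lambda(-t).$$
A cone is a set invariant under positive scaling; it need not be convex. The letter $C$ denotes universal constants.

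All limits are as $N\to\infty$, and "w.h.p." means with probability tending to one. The integers $d\ge2$ and $r\ge1$ may depend on $N$, subject only to $\log(dr)\le N^{o(1)}$. In particular they may grow polynomially. We use the scale $\ell=\lceil\log n\rceil^2$, which satisfies $\ell\to\infty$ and $\ell=N^{o(1)}$.

## 2 Exact $\ell_1/\ell_2$-Restricted Isometry and Sharpness Constants

### 2.1 Tensor train decomposition

A tensor lies in $\mathbb T_r$ exactly when its entries can be written as
$$\mathcal X(j_1,\dots,j_N)=\boldsymbol u^\top \boldsymbol X_1(j_1)\cdots \boldsymbol X_N(j_N)\boldsymbol w$$
with $r\times r$ matrices $\boldsymbol X_i(j)$. Taking block-diagonal matrices shows that $\mathbb T_r+\mathbb T_{r'}\subset\mathbb T_{r+r'}$.

The left unfolding $L(\boldsymbol X_i)\in\mathbb R^{dr\times r}$ stacks $\boldsymbol X_i(1),\dots,\boldsymbol X_i(d)$. Call a core *reduced* if $r$ of the rows of its left unfolding form $\mathbf I_r$. A reduced core has $(d-1)r^2$ free entries, and there are $\binom{dr}{r}\le4^{(d-1)r^2}$ choices for those rows.

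Every core factors as $\boldsymbol X_i(j)=\widetilde{\boldsymbol X}_i(j)\boldsymbol R$ with $\widetilde{\boldsymbol X}_i$ reduced. To see this, take a basis of an $r$-dimensional space containing the range of $L(\boldsymbol X_i)$ and normalize an invertible $r\times r$ submatrix. Absorbing $\boldsymbol R$ into the next core and repeating, we can write any product of cores as a product of reduced cores followed by one $r\times r$ matrix.

### 2.2 Entropy and Gaussian images

Recovery is governed by the difference sets $\mathbb D_1=\mathbb T_r-\mathcal X^\star$ and $\mathbb D_2=\mathbb T_r-\mathbb T_r$.

**Lemma 1** (Covering of normalized differences). *Let $\kappa\in\{1,2\}$ and $0<\xi\le1$. There is a set $\mathcal N\subset\mathbb T_{2r}$ of unit tensors such that $\mathcal H/\|\mathcal H\|_F$ is within distance $\xi$ of $\mathcal N$ for every nonzero $\mathcal H\in\mathbb D_\kappa$, and*
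$$\log|\mathcal N|\le(1+o(1))\,\kappa n\log(\sqrt N/\xi).$$
*The $o(1)$ is uniform in $\xi$ and in $\mathcal X^\star\in\mathbb T_r$.*

See Appendix B for the proof. Treating a difference as an arbitrary tensor of rank $2r$ and rounding each core separately would give about $4Ndr^2\log(N/\xi)$. A sharp threshold requires both the count $\kappa n$ and the square root. The next lemma is the matching estimate from below. It leaves one mode free for later use.

**Lemma 2** (Almost orthogonal tensor trains). *There are an integer $n_0=(1-o(1))n$, a number $N_0=N^{1-o(1)}$, and a random unit tensor $\mathcal Y$ of order $N-1$ with TT ranks at most $r$, such that two independent copies satisfy*
$$\mathbb P\big(|\langle\mathcal Y,\mathcal Y'\rangle|\ge e^{-x}\big)\le(x/N_0)^{n_0/2}\qquad\text{for all }x>0 .$$

The construction is in Appendix C. It implies that $\mathcal A(\mathbb T_r)$ meets any prescribed set whose Gaussian measure is not too small.

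**Theorem 1** (Sets reached by tensor trains). *Fix $\epsilon\in(0,1)$. Let $K\subset\mathbb R^m$ be a deterministic Borel set with $\gamma(K)=e^{-mI}$, where $0<mI\le n^2$.*

*(a) If $mI\le(1-\epsilon)\frac n2\log N$, then w.h.p. $\mathcal A(\mathcal X)\in K$ for some unit $\mathcal X\in\mathbb T_r$.*

*(b) If $K$ is a cone, the same conclusion holds when $mI\le(1-\epsilon)n(I+\frac12\log N)$.*

*(c) If $K$ is a cone and $mI\le2(1-\epsilon)n(I+\frac12\log N)$, then w.h.p. $\mathcal A(\mathcal X_1+\mathcal X_2)\in K$ for some orthonormal $\mathcal X_1,\mathcal X_2\in\mathbb T_r$.*

Appendix D contains the proof. The extra term $nI$ in (b) matters for very thin cones. It produces the first summand in (2).

### 2.3 Sharpness and the $\ell_1/\ell_2$-RIP

**Theorem 2** (Exact sharpness constant). *Suppose $m/(n\log N)\to\beta\in(0,\infty)$. Let $\mathcal X^\star\in\mathbb T_r$ and $S\subset[m]$ be deterministic, with $|S|/m\to p\in[0,1]$. Then, in probability,*
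$$\inf_{\operatorname{supp}\boldsymbol s\subset S}\ \inf_{\mathcal X\in\mathbb T_r\setminus\{\mathcal X^\star\}}\frac{f(\mathcal X)-f(\mathcal X^\star)}{\|\mathcal X-\mathcal X^\star\|_F}\ \longrightarrow\ \sigma(p,\beta):=-\inf_{t>0}\frac{\Lambda_p(t)+1/(2\beta)}{t}.$$
*In particular, the minimum and maximum of $\frac1m\|\mathcal A(\mathcal X)\|_1$ over unit $\mathcal X\in\mathbb T_r$ converge to $\sigma(0,\beta)$ and $-\sigma(1,\beta)$, respectively.*

The proof is in Appendix E. Expanding $\Lambda_p$ at zero gives, for large $\beta$,
$$\sigma(p,\beta)=(1-2p)\sqrt{2/\pi}-\sqrt{(1-2/\pi)/\beta}+O(1/\beta).$$
In [1, Lemma 1] the sharpness constant is bounded below by $(1-2p)\sqrt{2/\pi}-\delta$, with $\delta$ of order $\sqrt{n\log N/m}$. Theorem 2 shows that this order cannot be improved in the present regime, and identifies its coefficient.

## 3 Sharp Thresholds for Robust TT Recovery

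### 3.1 Outlier models

An *outlier model* is a deterministic nonempty set $\mathbb V\subset\{-1,0,1\}^m$ whose elements all have exactly $k\ge1$ nonzero entries. A vector $\boldsymbol s$ is *admissible* if there is $\boldsymbol v\in\mathbb V$ with $s_j=v_j|s_j|$ for all $j$. We say that $\mathcal X^\star$ is *robustly recovered* if it is the unique solution of (1) for every admissible $\boldsymbol s$. There are three standard models:

- *Fixed signs:* $\mathbb V$ is a single vector.
- *Fixed locations:* $\mathbb V$ contains all sign patterns on one support. This is the setting of [1, Lemma 1].
- *Adversarial locations:* $\mathbb V$ contains all patterns with $k$ nonzero entries.

Define
$$\phi_{\boldsymbol v}(\boldsymbol z)=\langle\boldsymbol v,\boldsymbol z\rangle-\sum_{j:\,v_j=0}|z_j|,\qquad \phi=\max_{\boldsymbol v\in\mathbb V}\phi_{\boldsymbol v},\qquad I=-\frac1m\log\mathbb P\big(\phi(\boldsymbol g)\ge0\big).$$
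The functions $\phi_{\boldsymbol v}$ and $\phi$ are positively homogeneous and 1-Lipschitz for the $\ell_1$ norm, and their zero sets are Lebesgue-null. If $s_j=v_j|s_j|$ for all $j$, a coordinatewise comparison gives
$$\|\boldsymbol z-\boldsymbol s\|_1-\|\boldsymbol s\|_1\ge-\phi_{\boldsymbol v}(\boldsymbol z),\quad\text{with equality if }\boldsymbol s=M\boldsymbol v\text{ and }M\ge\|\boldsymbol z\|_\infty. \tag{3}$$
This yields the usual null-space criterion:
$$\mathcal X^\star\text{ is robustly recovered}\iff\phi(\mathcal A(\mathcal H))<0\ \text{ for all }\mathcal H\in\mathbb D_1\setminus\{0\}. \tag{4}$$

**Lemma 3** (The outlier exponent). *(a) Every outlier model satisfies $|I-\frac12\log(m/k)|\le3$.*

*(b) Let $m\to\infty$ and $k/m\to p>0$. In the three standard models, $I$ converges to the following limits, which are positive in the stated ranges:*
$$\begin{aligned}
I_{\rm sign}(p)&=\sup_{t\ge0}\big\{-pt^2/2-(1-p)\Lambda(-t)\big\},&&p<1,\\
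I_{\rm loc}(p)&=\sup_{t\ge0}\big\{-\Lambda_p(t)\big\},&&p<1/2,\\
I_{\rm adv}(p)&=\sup_{t,u\ge0}\big\{(1-2p)tu-\log\mathbb Ee^{t\,||g|-u|}\big\},&&p<2\Phi(-\sqrt{2\log2})=0.239\ldots
\end{aligned}$$

The calculation is in Appendix F.

### 3.2 The phase transition

**Theorem 3** (Sharp threshold for the $\ell_1$ loss). *Fix $\epsilon\in(0,1)$. Let $\mathbb V$ be any outlier model with $I\ge1/\log N$, and define $m^\star$ by (2).*

*(a) If $m\ge(1+\epsilon)m^\star$, then any deterministic $\mathcal X^\star\in\mathbb T_r$ is robustly recovered w.h.p.*

*(b) If $m\le(1-\epsilon)m^\star$, then w.h.p. no $\mathcal X^\star\in\mathbb T_r$ is robustly recovered. More precisely, w.h.p. there is $\boldsymbol v\in\mathbb V$ with the following property. For every $\mathcal X^\star\in\mathbb T_r$, every $R>0$ and all sufficiently large $M$, problem (1) with $\boldsymbol s=M\boldsymbol v$ has no solution within distance $R$ of $\mathcal X^\star$.*

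*(c) The probability that all $\mathcal X^\star\in\mathbb T_r$ are robustly recovered tends to one if $m\ge2(1+\epsilon)m^\star$, and to zero if $m\le2(1-\epsilon)m^\star$.*

The proof is in Appendix G. No assumption is made on the singular values of $\mathcal X^\star$, and its ranks may be smaller than $r$.

The failure in (b) does not need an adaptive adversary. With fixed signs, $\boldsymbol v$ is deterministic. Given $\mathcal X^\star$ and $R$, a large enough deterministic $M$ then works w.h.p., so $\boldsymbol s$ can be chosen before $\mathcal A$ is drawn.

Substituting Lemma 3 into (2) gives two explicit forms of the theorem.

**Corollary 1** (Few outliers). *Let $dr=N^{o(1)}$, $m/n\to\alpha\in(0,\infty)$, and $k=N^{\vartheta+o(1)}$ with $0\le\vartheta<1$. In every outlier model, a fixed $\mathcal X^\star$ is robustly recovered w.h.p. if $\alpha>\frac{2-\vartheta}{1-\vartheta}$. If $\alpha<\frac{2-\vartheta}{1-\vartheta}$, then w.h.p. no tensor is.*

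Thus for $\alpha<2$ the program cannot tolerate even one outlier. For $\alpha>2$ it tolerates $N^{(\alpha-2)/(\alpha-1)+o(1)}$ outliers and no more. This is a vanishing fraction of $m$, however large the constant $\alpha$ is.

**Corollary 2** (A constant fraction of outliers). *Let $I(p)$ be any of the three limits in Lemma 3(b), with $p$ in the corresponding range. The threshold is $(1+o(1))\,n\log N/(2I(p))$ for a fixed tensor, and twice this for all tensors at once.*

For example, $I_{\rm loc}(0.3)\approx0.148$, so the threshold for $30\%$ outliers at fixed locations is about $3.4\,n\log N$. As $p\uparrow1/2$ we have $I_{\rm loc}(p)\sim(1-2p)^2/(\pi-2)$.

### 3.3 Comparison with identifiability

**Proposition 1** (Identifiability). *Fix $\mathcal X^\star\in\mathbb T_r$ and let $m>n+2r+2k$. Almost surely, for every $\boldsymbol s$ with $\|\boldsymbol s\|_0\le k$, the tensor $\mathcal X^\star$ is the only $\mathcal X\in\mathbb T_r$ with $\|\mathcal A(\mathcal X)-\boldsymbol y\|_0\le k$.*

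This is a standard dimension count, recorded in Appendix H. It shows that $(1+o(1))n/(1-2p)$ measurements identify the tensor under any outlier fraction $p<1/2$. By Corollary 2, the $\ell_1$ loss needs a factor of order $\log N$ more.

## 4 Conclusion

We have located the phase transition of $\ell_1$ tensor train recovery for outlier counts ranging from one to a constant fraction. We have also computed the sharpness and $\ell_1/\ell_2$-RIP constants that govern it. Tensor trains of high order contain so many almost orthogonal directions that, below the threshold, one of them imitates the outliers.

The results concern global minimizers and make no claim about running time. They are asymptotic in $N$, and the error terms in our proofs decay slowly, so they do not predict the transition at small orders. It would be useful to find the second-order term of $m^\star$, and to decide which continuous losses avoid the logarithm.

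## Appendix A. Technical tools used in proofs

We use the following published results.

**(T1)** (Warren [15]) A family of $M\ge q$ real polynomials of degree at most $\Delta$ in $q$ variables realizes at most $(4e\Delta M/q)^q$ sign patterns in $\{\pm1\}^M$.

**(T2)** (Hypercontractivity [18]) Let $(g_j,g_j')$ be independent, jointly Gaussian pairs with standard marginals and correlations in $[-\tau,\tau]$. For Borel sets $K,K'$,
$$\mathbb P(\boldsymbol g\in K,\ \boldsymbol g'\in K')\le(\gamma(K)\gamma(K'))^{1/(1+\tau)}.$$

**(T3)** (See [19]) Let $T$ be a subset of the unit sphere and let $\boldsymbol A$ be a standard Gaussian matrix with $m$ rows. With probability at least $1-e^{-m/2}$, we have $\sup_{\boldsymbol x\in T}\|\boldsymbol A\boldsymbol x\|_2\le2\sqrt m+w(T)$. The Gaussian width satisfies $w(T)\le C\int_0^2\sqrt{\log N(T,\xi)}\,d\xi$, where $N(T,\xi)$ is the covering number. An $a\times b$ standard Gaussian matrix has expected spectral norm at most $\sqrt a+\sqrt b$.

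**(T4)** (Gärtner–Ellis [20]) If $\frac1m\log\mathbb Ee^{tS_m}\to G(t)$, with $G$ finite and differentiable on $\mathbb R$, then $S_m/m$ obeys the large deviation principle with rate $G^*(x)=\sup_t\{tx-G(t)\}$.

**(T5)** (Gaussian Poincaré inequality [21]) A $c$-Lipschitz function of $\boldsymbol g$ has variance at most $c^2$.

**Lemma 4.** *Let $P:\mathbb R^q\to\mathbb R^D$ be polynomial of degree at most $\Delta$, where $\Delta\ge1$. Let $0<\delta\le1$ and $a=80\Delta/\delta$. The set $\{P(\boldsymbol\theta)/\|P(\boldsymbol\theta)\|_2:P(\boldsymbol\theta)\ne0\}$ contains a $\delta$-net of itself with at most $(2a\log a)^q$ points.*

*Proof.* It suffices to bound the size $T$ of a finite subset with pairwise distances greater than $\delta$. Put $y=T^{1/q}$. We may assume $y\ge e$.

A Gaussian hyperplane through the origin separates two given points of the subset with probability at least $\delta/\pi$. Take $M=\lceil2\pi\delta^{-1}\log T\rceil\ge q$ independent hyperplanes. The expected number of unseparated pairs is at most $\frac12T^2e^{-M\delta/\pi}<1$. Hence there are vectors $\boldsymbol w_1,\dots,\boldsymbol w_M$ for which the polynomials $\langle\boldsymbol w_i,P(\cdot)\rangle$ realize $T$ distinct patterns in $\{\pm1\}^M$.

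By (T1), $y\le4e(2\pi+1)\Delta\delta^{-1}\log y\le a\log y$. Since $\log y\le\sqrt y$, we get $y\le a^2$, and then $y\le2a\log a$. ∎

**Lemma 5.** *Let $K\subset\mathbb R^m$ be a Borel cone. Let $\boldsymbol g,\boldsymbol g'$ be jointly Gaussian standard vectors with cross-covariance $\rho\mathbf I_m$, where $|\rho|<1$. Then*
$$\mathbb P(\boldsymbol g,\boldsymbol g'\in K)\le\chi(\rho)^{m/2}\gamma(K)^2,\qquad\chi(\rho):=\frac2{1-|\rho|}.$$

*Proof.* The joint density at $(\boldsymbol z,\boldsymbol z')$ is at most
$$(2\pi)^{-m}(1-\rho^2)^{-m/2}\exp\Big(-\frac{\|\boldsymbol z\|_2^2+\|\boldsymbol z'\|_2^2}{2(1+|\rho|)}\Big).$$
Integrate over $K\times K$ and rescale both variables by $\sqrt{1+|\rho|}$. The result is $\big(\frac{1+|\rho|}{1-|\rho|}\big)^{m/2}\gamma(K)^2$. ∎

**Lemma 6.** *For every outlier model and all $\zeta,\Gamma>0$,*
$$\mathbb P\big(\phi(\boldsymbol g)\ge-\zeta\sqrt{km},\ \|\boldsymbol g\|_2\le\Gamma\sqrt m\big)\le\exp\big(-m(I-\Gamma\zeta-\zeta^2/2)\big).$$

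*Proof.* Fix an order on $\mathbb V$. Split the event into sets $E_{\boldsymbol v}$ according to the first $\boldsymbol v$ attaining the maximum in $\phi$. Let $h=\zeta\sqrt{m/k}$.

Translation by $h\boldsymbol v$ increases $\phi_{\boldsymbol v}$ by exactly $hk=\zeta\sqrt{km}$, and increases every other $\phi_{\boldsymbol v'}$ by at most $hk$. So $\boldsymbol v$ remains the first maximizer. The sets $E_{\boldsymbol v}+h\boldsymbol v$ are therefore disjoint subsets of $\{\phi\ge0\}$.

Since $\|h\boldsymbol v\|_2=\zeta\sqrt m$, comparing densities gives $\gamma(E_{\boldsymbol v})\le e^{m(\Gamma\zeta+\zeta^2/2)}\gamma(E_{\boldsymbol v}+h\boldsymbol v)$. Sum over $\boldsymbol v$. ∎

## Appendix B. Proof of Lemma 1

**Nets for blocks.** Split the modes into $B=\lceil N/\ell\rceil=o(N)$ consecutive blocks of lengths $\ell_b\le\ell$. Let $J_b$ denote the multi-index of block $b$. Let $\mathbb G_b$ be the set of families of $2r\times2r$ matrices
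$$\boldsymbol G(J_b)=\boldsymbol P\,\boldsymbol D_b(J_b)\,\boldsymbol Q,\qquad \boldsymbol D_b(J_b)=\operatorname{diag}\Big(\prod_i\boldsymbol X_i(j_i),\ \prod_i\boldsymbol X_i'(j_i)\Big),$$
where the products run over the block. The matrices $\boldsymbol P,\boldsymbol Q$ and the cores $\boldsymbol X_i$ are arbitrary. The cores $\boldsymbol X_i'$ are those of a fixed representation of $\mathcal X^\star$ if $\kappa=1$, and are arbitrary if $\kappa=2$.

We identify a family with the $2rd^{\ell_b}\times2r$ matrix obtained by stacking it. The set $\mathbb G_b$ is closed under right multiplication by $2r\times2r$ matrices.

Reduce the free cores as in Section 2.1, absorbing the leftover matrices into $\boldsymbol Q$. This writes $\mathbb G_b$ as a union of at most $4^{q_b}$ images of polynomial maps of degree at most $\ell+2$ in
$$q_b=\kappa\ell_b(d-1)r^2+8r^2$$
variables. Put $\delta=\xi/(2\sqrt N)$ and $a=80(\ell+2)/\delta$. By Lemma 4, the elements of $\mathbb G_b$ of Frobenius norm one contain a $\delta$-net $\mathcal N_b$ of themselves with $|\mathcal N_b|\le(8a\log a)^{q_b}$.

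To each $\widehat{\boldsymbol G}\in\mathcal N_b$ attach the partial isometry $\boldsymbol U=\widehat{\boldsymbol G}\big((\widehat{\boldsymbol G}^\top\widehat{\boldsymbol G})^\dagger\big)^{1/2}$. It lies in $\mathbb G_b$, and $\boldsymbol U\boldsymbol U^\top$ is the orthogonal projector onto the range of $\widehat{\boldsymbol G}$.

**A sweep with orthogonal errors.** Let $\mathcal H$ be a normalized nonzero element of $\mathbb D_\kappa$. We construct $\mathbb R^{2r}$-valued arrays of the form
$$\mathcal H_{b-1}(J_b,\dots,J_B)=\boldsymbol P_b\boldsymbol D_b(J_b)\cdots\boldsymbol D_B(J_B)\boldsymbol w,\qquad\|\mathcal H_{b-1}\|_F\le1.$$
The first is $\mathcal H_0=\boldsymbol e_1\otimes\mathcal H$, which has this form.

Unfold $\mathcal H_{b-1}$ into a matrix $\boldsymbol M$ whose rows are indexed by the vector coordinate and $J_b$. Then $\boldsymbol M=\boldsymbol G\boldsymbol W$, where $\boldsymbol G\in\mathbb G_b$ stacks the matrices $\boldsymbol P_b\boldsymbol D_b(J_b)$ and $\boldsymbol W$ has $2r$ rows. The matrix $\boldsymbol G'=\boldsymbol G(\boldsymbol W\boldsymbol W^\top)^{1/2}$ lies in $\mathbb G_b$ and satisfies $\boldsymbol G'\boldsymbol G'^\top=\boldsymbol M\boldsymbol M^\top$.

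Choose a point of $\mathcal N_b$ within $\delta$ of $\boldsymbol G'/\|\boldsymbol G'\|_F$, or any point if $\boldsymbol G'=0$. Its partial isometry $\boldsymbol U_b$ satisfies
$$\|(\mathbf I-\boldsymbol U_b\boldsymbol U_b^\top)\boldsymbol M\|_F=\|(\mathbf I-\boldsymbol U_b\boldsymbol U_b^\top)\boldsymbol G'\|_F\le\delta .$$
Let $\mathcal H_b$ consist of the columns of $\boldsymbol U_b^\top\boldsymbol M$. It has the required form, with $\boldsymbol P_{b+1}=\boldsymbol U_b^\top\boldsymbol G$.

The last array $\mathcal H_B$ is a vector in the unit ball of $\mathbb R^{2r}$. Round it to a point $\widehat{\mathcal H}_B$ of a fixed $\delta$-net of that ball with at most $(3/\delta)^{2r}$ points. Going backwards, define $\widehat{\mathcal H}_{b-1}$ by the unfolding $\boldsymbol U_b\widehat{\mathcal H}_b$. In unfolded form,
$$\mathcal H_{b-1}-\widehat{\mathcal H}_{b-1}=(\mathbf I-\boldsymbol U_b\boldsymbol U_b^\top)\boldsymbol M+\boldsymbol U_b(\mathcal H_b-\widehat{\mathcal H}_b),$$
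and the two terms are orthogonal. Hence $\|\mathcal H_0-\widehat{\mathcal H}_0\|_F^2\le(B+1)\delta^2\le\xi^2/4$.

The first coordinate of $\widehat{\mathcal H}_0$ is within $\xi/2$ of $\mathcal H$, and it lies in $\mathbb T_{2r}$ because each $\boldsymbol U_b\in\mathbb G_b$. Its normalization is within $\xi$ of $\mathcal H$. Let $\mathcal N$ be the set of all tensors obtained in this way. Then
$$\log|\mathcal N|\le(\kappa n+8r^2B)\log(8a\log a)+2r\log(3/\delta).$$
Here $r^2B=o(n)$. Also $\log(8a\log a)=(1+o(1))\log(\sqrt N/\xi)$ uniformly in $\xi\le1$, since $\ell=N^{o(1)}$. This proves the lemma. ∎

**A consequence.** Apply Lemma 1 with rank $4r$ and $\mathcal X^\star=0$. By (T3), the unit tensors of $\mathbb T_{4r}$ have Gaussian width at most $C\sqrt{n\log N}$. So if $m\ge n$, then with probability at least $1-e^{-m/2}$,
$$\|\mathcal A(\mathcal Z)\|_2\le\Gamma\sqrt m\,\|\mathcal Z\|_F\quad\text{for all }\mathcal Z\in\mathbb T_{4r},\qquad\Gamma=C\sqrt{\log N}. \tag{5}$$

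## Appendix C. Proof of Lemma 2

**One block.** Let $q=\ell(d-1)r^2$. For $i\in[\ell]$ set $\boldsymbol\Theta_i(1)=\mathbf I_r$. Let $\boldsymbol\theta_i\in\mathbb R^{(d-1)r\times r}$ stack $\boldsymbol\Theta_i(2),\dots,\boldsymbol\Theta_i(d)$, and assume the spectral norm bound $\|\boldsymbol\theta_i\|\le\ell^{-1/2}$. The vector $\boldsymbol\theta\in\mathbb R^q$ of all these entries satisfies $\|\boldsymbol\theta\|_2^2\le r$. Define
$$\mathcal W_{\boldsymbol\theta}(a,j_1,\dots,j_\ell,a')=\big[\boldsymbol\Theta_1(j_1)\cdots\boldsymbol\Theta_\ell(j_\ell)\big]_{aa'},\qquad a,a'\in[r].$$
Encode each of $a,a'$ injectively by $h=\lceil\log_dr\rceil=o(\ell)$ modes of size $d$, with zero entries on unused codewords. The result is a tensor of order $\ell+2h$ with TT ranks at most $r$. Indeed, an unfolding that cuts an encoding has at most $r$ nonzero rows or columns, and every other unfolding factors through $\mathbb R^r$.

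For any matrix $\boldsymbol M$ with $r$ rows, $\sum_j\|\boldsymbol\Theta_i(j)\boldsymbol M\|_F^2\le(1+1/\ell)\|\boldsymbol M\|_F^2$. Therefore $\|\mathcal W_{\boldsymbol\theta}\|_F^2\le er$.

The slice of $\mathcal W_{\boldsymbol\theta}$ with all $j_i=1$ is $\mathbf I_r$, and the slices with exactly one $j_i\ne1$ list the entries of $\boldsymbol\theta$. So for every real $c$,
$$\|\mathcal W_{\boldsymbol\theta}-c\mathcal W_{\boldsymbol\theta'}\|_F^2\ge r(1-c)^2+\|\boldsymbol\theta-c\boldsymbol\theta'\|_2^2\ge\tfrac12\|\boldsymbol\theta-\boldsymbol\theta'\|_2^2.$$
The last step uses $\|\boldsymbol\theta-\boldsymbol\theta'\|_2\le\|\boldsymbol\theta-c\boldsymbol\theta'\|_2+|1-c|\sqrt r$. Minimizing over $c$ gives
$$\frac{\langle\mathcal W_{\boldsymbol\theta},\mathcal W_{\boldsymbol\theta'}\rangle^2}{\|\mathcal W_{\boldsymbol\theta}\|_F^2\,\|\mathcal W_{\boldsymbol\theta'}\|_F^2}\le1-\frac{\|\boldsymbol\theta-\boldsymbol\theta'\|_2^2}{2er}. \tag{6}$$

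Draw the $\boldsymbol\theta_i$ independently, each with independent centered Gaussian entries of variance $r/(16q)$, conditioned on $\|\boldsymbol\theta_i\|\le\ell^{-1/2}$. Before conditioning, $\mathbb E\|\boldsymbol\theta_i\|\le\frac12\ell^{-1/2}$ by (T3), so each conditioning event has probability at least $\frac12$. The density of $\boldsymbol\theta/\sqrt r$ is thus at most $2^\ell(16q/2\pi)^{q/2}\le(16q)^{q/2}$.

**Many blocks.** Let $\mathcal Y$ be the tensor product of $B=\lfloor(N-1)/(\ell+2h)\rfloor$ independent normalized blocks, with $\boldsymbol e_1$ in the leftover modes. Then $B=N^{1-o(1)}$ and $n_0:=Bq=(1-o(1))n$.

Let $\boldsymbol\omega\in\mathbb R^{n_0}$ collect the vectors $\boldsymbol\theta/\sqrt r$ of all blocks. Inner products multiply over blocks, so (6) gives
$$|\langle\mathcal Y,\mathcal Y'\rangle|\le\exp\big(-\|\boldsymbol\omega-\boldsymbol\omega'\|_2^2/(4e)\big).$$
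The unit ball of $\mathbb R^{n_0}$ has volume at most $(2\pi e/n_0)^{n_0/2}$. Hence
$$\mathbb P\big(\|\boldsymbol\omega-\boldsymbol\omega'\|_2^2\le4ex\big)\le\Big(\frac{128\pi e^2x}{B}\Big)^{n_0/2}.$$
Take $N_0=B/3000$. ∎

## Appendix D. Proof of Theorem 1

Write $\eta=\gamma(K)=e^{-mI}$ and $\tau=e^{-\ell}$. Since $mI\le n^2$, we have $\eta^{-\tau}\to1$.

Let $\rho=\langle\mathcal Y,\mathcal Y'\rangle$ be as in Lemma 2, and put $U=-\ell^{-1}\log|\rho|$. Then $\mathbb P(U\le t)\le(\ell t/N_0)^{n_0/2}$. On the event $U\le1$, the inequality $1-e^{-x}\ge x/(1+x)$ gives $\chi(\rho)\le4/U$. For $0\le\nu\le n_0-1$, integrating the tail yields
$$\mathbb E\big[\chi(\rho)^{\nu/2};\,|\rho|\ge\tau\big]\le4^{\nu/2}\frac{n_0}{n_0-\nu}\Big(\frac\ell{N_0}\Big)^{n_0/2}\le N^{-(1-o(1))n/2}, \tag{7}$$
uniformly in $\nu$. In each part we use $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$ for a suitable $Z\ge0$.

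### D.1 Parts (a) and (b)

Take $\mathcal Y$ independent of $\mathcal A$, and set $Z=\mathbb P(\mathcal A(\boldsymbol e_1\otimes\mathcal Y)\in K\mid\mathcal A)$. Then $\mathbb EZ=\eta$ and $\mathbb EZ^2=\mathbb E\,\Pi(\rho)$. Here $\Pi(\rho)$ is the probability that two standard Gaussian vectors with cross-covariance $\rho\mathbf I_m$ both lie in $K$.

If $|\rho|<\tau$, then (T2) gives $\Pi(\rho)\le\eta^{2-2\tau}=(1+o(1))\eta^2$.

For all $\rho$ we have $\Pi(\rho)\le\eta=\eta^2e^{mI}$. Set $\nu=0$ in (a) and $\nu=\min\{m,n_0-1\}$ in (b). In both cases
$$\Pi(\rho)\le\eta^2\chi(\rho)^{\nu/2}e^{(m-\nu)I}.$$
In (b), this is a weighted geometric mean of the previous bound and Lemma 5.

For large $N$ we have $n_0-1\ge(1-\epsilon)n$, so the hypothesis gives $(m-\nu)I\le(1-\epsilon)\frac n2\log N$. By (7),
$$\mathbb EZ^2/\eta^2\le1+o(1)+N^{-(\epsilon-o(1))n/2}=1+o(1).$$
Thus $Z>0$ w.h.p. ∎

### D.2 Part (c)

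Two sums can share one summand, and such pairs can dominate the second moment. We remove this effect by a truncation.

**Truncation.** For $\boldsymbol a\in\mathbb R^m$ put $\psi(\boldsymbol a)=\gamma(K-\boldsymbol a)>0$ and $F=\sqrt{2\log(1/\psi)}$.

The function $F$ is 1-Lipschitz. Indeed, for $t\ge1$, a change of variables and Hölder's inequality give
$$\psi(\boldsymbol a+\boldsymbol u)=\mathbb E\big[\mathbf 1_{K-\boldsymbol a}(\boldsymbol g)e^{\langle\boldsymbol g,\boldsymbol u\rangle-\|\boldsymbol u\|_2^2/2}\big]\le\psi(\boldsymbol a)^{1-1/t}e^{(t-1)\|\boldsymbol u\|_2^2/2}.$$
If $F(\boldsymbol a)\ge\|\boldsymbol u\|_2>0$, the choice $t=F(\boldsymbol a)/\|\boldsymbol u\|_2$ gives $F(\boldsymbol a+\boldsymbol u)\ge F(\boldsymbol a)-\|\boldsymbol u\|_2$. Otherwise this inequality is trivial.

Let $\lambda=2\sqrt\eta\,e^{3\sqrt{mI}}$, and define
$$\widetilde K=\{(\boldsymbol a,\boldsymbol b):\boldsymbol a+\boldsymbol b\in K,\ \psi(\boldsymbol a)\le\lambda,\ \psi(\boldsymbol b)\le\lambda\},\qquad\widetilde\eta=\gamma(\widetilde K).$$
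We claim that $\widetilde\eta\ge\eta/2$.

Let $\boldsymbol a,\boldsymbol b$ be independent standard Gaussian vectors. Since $K$ is a cone, $\mathbb E\psi(\boldsymbol a)=\mathbb P(\boldsymbol a+\boldsymbol b\in K)=\eta$. The claim is immediate if $2\sqrt\eta\ge1$, so assume otherwise. Condition on $\boldsymbol a+\boldsymbol b\in K$, and consider two bad events.

- Both $\psi(\boldsymbol a)$ and $\psi(\boldsymbol b)$ exceed $2\sqrt\eta$. By Markov's inequality and independence, this has unconditional probability at most $\eta/4$. Its conditional probability is at most $1/4$.
- $|F(\boldsymbol a)-F(\boldsymbol b)|>3$. Given $\boldsymbol a+\boldsymbol b$, the difference $F(\boldsymbol a)-F(\boldsymbol b)$ is an odd, $\sqrt2$-Lipschitz function of the standard Gaussian vector $(\boldsymbol a-\boldsymbol b)/\sqrt2$. By (T5) and Chebyshev's inequality, the conditional probability is at most $2/9$.

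Outside these events, $F(\boldsymbol a)$ and $F(\boldsymbol b)$ are both at least $(F_0-3)_+$, where $F_0=\sqrt{2\log(1/(2\sqrt\eta))}\le\sqrt{mI}$. Since $(F_0-3)_+^2\ge F_0^2-6F_0$, both values of $\psi$ are at most $\lambda$. This proves the claim.

**Second moment.** Let $\mathcal X_i=\boldsymbol e_i\otimes\mathcal Y_i$ for $i=1,2$, where $\mathcal Y_1,\mathcal Y_2$ are independent copies of $\mathcal Y$. Set
$$Z=\mathbb P\big((\mathcal A(\mathcal X_1),\mathcal A(\mathcal X_2))\in\widetilde K\mid\mathcal A\big).$$
Then $\mathbb EZ=\widetilde\eta$ and $\mathbb EZ^2=\mathbb E\,\Pi(\rho_1,\rho_2)$, where $\rho_1,\rho_2$ are independent copies of $\rho$ and
$$\Pi(\rho_1,\rho_2)=\mathbb P\big((\boldsymbol a,\boldsymbol b)\in\widetilde K,\ (\boldsymbol a',\boldsymbol b')\in\widetilde K\big).$$
Here $(\boldsymbol a,\boldsymbol a')$ and $(\boldsymbol b,\boldsymbol b')$ are independent Gaussian pairs with correlations $\rho_1$ and $\rho_2$. The normalized sums $(\boldsymbol a+\boldsymbol b)/\sqrt2$ and $(\boldsymbol a'+\boldsymbol b')/\sqrt2$ have correlation $\bar\rho=(\rho_1+\rho_2)/2$. By Lemma 5,
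$$\Pi\le\eta^2\min\{\chi(\bar\rho)^{m/2},\,e^{mI}\}. \tag{8}$$

*Case 1: both $|\rho_i|<\tau$.* By (T2), $\Pi\le\widetilde\eta^{\,2-2\tau}=(1+o(1))\widetilde\eta^2$.

*Case 2: both $|\rho_i|\ge\tau$.* The arithmetic–geometric mean inequality gives $\chi(\bar\rho)^2\le\chi(\rho_1)\chi(\rho_2)$. With $\nu=\min\{m/2,n_0-1\}$, (8) implies
$$\Pi\le\eta^2\chi(\rho_1)^{\nu/2}\chi(\rho_2)^{\nu/2}e^{(m-2\nu)I}.$$
The hypothesis gives $(m-2\nu)I\le(1-\epsilon)n\log N$. By (7), this case contributes at most $\eta^2N^{-(\epsilon-o(1))n}$ to $\mathbb EZ^2$.

*Case 3: $|\rho_1|\ge\tau>|\rho_2|$, or the reverse.* By symmetry, consider the first alternative. The section of $\widetilde K$ at $\boldsymbol a$ has measure at most $\min\{\psi(\boldsymbol a),\lambda\}$. Apply (T2) to $(\boldsymbol b,\boldsymbol b')$ given $(\boldsymbol a,\boldsymbol a')$, and then Jensen's inequality. Since $\lambda\ge\eta$ and $\eta^{-\tau}\to1$, for large $N$ we obtain
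$$\Pi\le\mathbb E\big[(\psi(\boldsymbol a)\lambda)^{1/(1+\tau)}\big]\le(\eta\lambda)^{1/(1+\tau)}\le2\eta\lambda=4\eta^2e^{mI/2+3\sqrt{mI}}.$$
If $I\le\sqrt{\log N}$, the hypothesis bounds this by $\eta^2N^{(1-\epsilon+o(1))n/2}$.

If $I>\sqrt{\log N}$, the hypothesis gives $m=o(n\log N)$. As $|\bar\rho|\le3/4$, (8) then gives $\Pi\le\eta^28^{m/2}=\eta^2N^{o(n)}$.

By (7) with $\nu=0$, Case 3 has probability at most $N^{-(1-o(1))n/2}$. In either situation it contributes $o(\eta^2)$.

Since $\widetilde\eta\ge\eta/2$, the three cases together give $\mathbb EZ^2\le(1+o(1))\widetilde\eta^2$. Thus $Z>0$ w.h.p. ∎

## Appendix E. Proof of Theorem 2

Let $\phi(\boldsymbol z)=\|\boldsymbol z_S\|_1-\|\boldsymbol z_{S^c}\|_1$. The infimum of $\|\boldsymbol z-\boldsymbol s\|_1-\|\boldsymbol s\|_1$ over $\boldsymbol s$ supported in $S$ is $-\phi(\boldsymbol z)$, attained at $\boldsymbol s=\boldsymbol z_S$. We must therefore show that
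$$W:=\sup_{\mathcal H\in\mathbb D_1\setminus\{0\}}\frac{\phi(\mathcal A(\mathcal H))}{m\|\mathcal H\|_F}\ \longrightarrow\ c:=-\sigma(p,\beta).$$
Note that $\frac1m\log\mathbb Ee^{t\phi(\boldsymbol g)}\to\Lambda_p(t)$ and $\frac n2\log N=(1+o(1))\frac m{2\beta}$.

**Upper bound.** Let $x>c$, and choose $t>0$ with $tx-\Lambda_p(t)>1/(2\beta)$. Take the net of Lemma 1 with $\kappa=1$ and $\xi=1/\log N$. It satisfies $\log|\mathcal N|\le(1+o(1))m/(2\beta)$. By Chernoff's bound and a union bound, w.h.p. $\phi(\mathcal A(\widehat{\mathcal H}))\le xm$ for all $\widehat{\mathcal H}\in\mathcal N$. Then (5) gives $W\le x+\Gamma\xi=x+o(1)$.

**Lower bound.** Let $x<c$ and $\mu=\Lambda_p'(0)$. Convexity gives $\Lambda_p(t)\ge\mu t$, so $c\ge\mu$ and $tc-\Lambda_p(t)\le0$ for $t\le0$. For $t>0$, the definition of $c$ gives $tc-\Lambda_p(t)\le1/(2\beta)$. Hence $\Lambda_p^*(c)\le1/(2\beta)$.

Also $\Lambda_p^*(\mu)=0$. By convexity, some point $x'>x$ of the segment $[\mu,c]$ has $\Lambda_p^*(x')<1/(2\beta)$. By (T4), the open set $K=\{\phi>xm\}$ has $\gamma(K)\ge N^{-(1-\epsilon)n/2}$ for some fixed $\epsilon>0$ and all large $N$.

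Theorem 1(a) provides, w.h.p., a unit $\mathcal X\in\mathbb T_r$ with $\phi(\mathcal A(\mathcal X))>xm$. The normalization of $t\mathcal X-\mathcal X^\star\in\mathbb D_1$ tends to $\mathcal X$ as $t\to\infty$, so $W>x$.

The last assertion of the theorem is the case $\mathcal X^\star=0$, with $S=\emptyset$ or $S=[m]$. ∎

## Appendix F. Proof of Lemma 3

**Part (a).** Let $t=\sqrt{m/k}\ge1$. We have $\mathbb Ee^{-t|g|}\le1/t$ and $t^k\le e^{m/2}$. Chernoff's bound gives
$$\mathbb P(\phi_{\boldsymbol v}(\boldsymbol g)\ge0)\le e^{kt^2/2}t^{-(m-k)}\le e^mt^{-m}.$$
Summing over at most $3^m$ patterns gives $I\ge\log t-3$.

Conversely, fix $\boldsymbol v\in\mathbb V$. We have $\phi_{\boldsymbol v}(\boldsymbol g)\ge0$ whenever $v_jg_j\in[t,t+1]$ on the support of $\boldsymbol v$ and $|g_j|\le1/t$ off it. This event has probability at least $(e^{-1-2t^2})^k(et)^{-(m-k)}\ge e^{-3m}t^{-m}$. Hence $I\le\log t+3$.

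**Part (b), fixed signs or locations.** Here $\phi(\boldsymbol g)$ is a sum of independent terms. Its normalized cumulant generating function tends to $G(t)=pt^2/2+(1-p)\Lambda(-t)$ or $G(t)=\Lambda_p(t)$, respectively. Both functions are smooth and grow quadratically at $\pm\infty$, so $G^*$ is finite and continuous. In the stated ranges $G'(0)<0$. By (T4),
$$I\to\inf_{x\ge0}G^*(x)=\sup_{t\ge0}\{-G(t)\}>0 .$$

**Part (b), adversarial locations.** Now $\phi(\boldsymbol z)=\max_{|S|=k}(\|\boldsymbol z_S\|_1-\|\boldsymbol z_{S^c}\|_1)$. For every $u\ge0$,
$$\phi(\boldsymbol z)\le\sum_j\big||z_j|-u\big|-(m-2k)u .$$
Let $\Psi(t,u)$ be the expression maximized in $I_{\rm adv}(p)$. Chernoff's bound gives $\liminf I\ge\sup\Psi$.

If $\mathbb P(|g|>u)=p$, then $\partial_t\Psi(0,u)=\sqrt{2/\pi}\,(1-2e^{-u^2/2})$. This is positive in the stated range, so $\sup\Psi>0$.

The inequalities $||g|-u|\ge\pm(|g|-u)$, together with $\Lambda(-t)\ge-t$ and $\Lambda(t)\ge t^2/2$ for $t\geq0$, give
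$$\Psi\le t(1-2pu),\qquad\Psi\le2tu-t^2/2.$$
Thus $\{\Psi>0\}$ is bounded and avoids both axes. The continuously differentiable function $\Psi$ therefore attains its maximum at an interior point $(t,u)$.

Let $\mu$ be the probability measure with density proportional to $e^{t||x|-u|}$ with respect to $\gamma$. The two stationarity equations read
$$\mathbb E_\mu\big||x|-u\big|=(1-2p)u,\qquad\mu(|x|>u)=p .$$
Let $\boldsymbol z\sim\mu^{\otimes m}$ and $S_0=\{j:|z_j|>u\}$. By the law of large numbers, the following hold with probability tending to one:

- $|S_0|=k+o(m)$ and $\|\boldsymbol z_{S_0}\|_1-\|\boldsymbol z_{S_0^c}\|_1=o(m)$;
- $\|\boldsymbol z\|_2\le\Gamma_0\sqrt m$ for a constant $\Gamma_0$;
- the log-likelihood ratio of $\mu^{\otimes m}$ to $\gamma$ equals $m\Psi(t,u)+o(m)$.

Changing $o(m)$ elements of $S_0$ gives a set of size $k$. By Cauchy–Schwarz, $\phi(\boldsymbol z)\ge-o(m)$. So for each fixed $\zeta>0$, the event in Lemma 6 with $\Gamma=\Gamma_0$ has Gaussian measure at least $e^{-m\Psi(t,u)-o(m)}$. That lemma gives $\limsup I\le\Psi(t,u)+\Gamma_0\zeta+\zeta^2/2$. Let $\zeta\to0$. ∎

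## Appendix G. Proof of Theorem 3

**Recovery.** Let $\kappa=1$ for (a) and $\kappa=2$ for the first half of (c). Then $m\ge(1+\epsilon)\kappa m^\star\ge n$. Take the net of Lemma 1 with $\xi=\sqrt{k/m}/\log^3N$. By Lemma 3(a),
$$\log|\mathcal N|\le(1+o(1))\,\kappa n\big(\tfrac12\log N+I+3+3\log\log N\big)=(1+o(1))\,\kappa m^\star I .$$

Assume (5), and suppose that $\phi(\mathcal A(\mathcal H))\ge0$ for a normalized nonzero element $\mathcal H$ of $\mathbb D_\kappa$. Let $\widehat{\mathcal H}\in\mathcal N$ be within $\xi$ of $\mathcal H$. Since $\mathcal H-\widehat{\mathcal H}\in\mathbb T_{4r}$,
$$\phi(\mathcal A(\widehat{\mathcal H}))\ge-\Gamma\xi m=-\zeta\sqrt{km},\qquad\|\mathcal A(\widehat{\mathcal H})\|_2\le\Gamma\sqrt m,$$
where $\zeta=\Gamma/\log^3N$.

We have $\Gamma\zeta+\zeta^2/2=O(\log^{-2}N)=o(I)$. By Lemma 6 and a union bound, such an $\mathcal H$ exists with probability at most
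$$e^{-m/2}+\exp\big((1+o(1))\kappa m^\star I-(1-o(1))mI\big).$$
This tends to zero, because $\kappa m^\star\le m/(1+\epsilon)$ and $mI\ge\frac n2\log N$. Criterion (4) now gives (a) and the first half of (c).

**Failure.** Let $K=\{\phi>0\}$. This is a cone with $\gamma(K)=e^{-mI}$.

In both remaining statements, $m\le2m^\star\le2n(1+\log^2N)$. Lemma 3(a) gives $I=O(\log n)$, so $mI\le2n(I+\frac12\log N)\le n^2$ for large $N$. Since $m^\star I=n(I+\frac12\log N)$, parts (b) and (c) of Theorem 1 apply in the respective cases.

If $m\le(1-\epsilon)m^\star$, then w.h.p. there are $\mathcal X_0\in\mathbb T_r$ and $\boldsymbol v\in\mathbb V$ with $c:=\phi_{\boldsymbol v}(\mathcal A(\mathcal X_0))>0$. Take any $\mathcal X^\star\in\mathbb T_r$ and $R>0$. Let $L_{\mathcal A}$ be the operator norm of $\mathcal A$ from the Frobenius norm to $\ell_1$, and choose $t$ with
$$tc>L_{\mathcal A}R+\|\mathcal A(\mathcal X^\star)\|_1.$$
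For $\boldsymbol s=M\boldsymbol v$ with $M\ge\|\mathcal A(t\mathcal X_0-\mathcal X^\star)\|_\infty$, the equality case of (3) gives
$$m\big(f(t\mathcal X_0)-f(\mathcal X^\star)\big)\le-tc+\|\mathcal A(\mathcal X^\star)\|_1<-L_{\mathcal A}R .$$
Every $\mathcal X$ within distance $R$ of $\mathcal X^\star$ has $m(f(\mathcal X)-f(\mathcal X^\star))\ge-L_{\mathcal A}R$. Hence no such $\mathcal X$ solves (1), which proves (b).

If $m\le2(1-\epsilon)m^\star$, then w.h.p. there are $\mathcal X_1,\mathcal X_2\in\mathbb T_r$ with $\phi(\mathcal A(\mathcal X_1+\mathcal X_2))>0$. By (4), the tensor $\mathcal X^\star=-\mathcal X_2$ is not robustly recovered. This completes (c). ∎

## Appendix H. Proof of Proposition 1

By Section 2.1, $\mathbb T_r$ is a finite union of polynomial images of $\mathbb R^{n+2r}$. Let $m'=m-2k$. Consider the tuples $(\mathcal H,\mathcal A_1,\dots,\mathcal A_{m'})$ with $\mathcal H\in\mathbb D_1\setminus\{0\}$ and all $\langle\mathcal A_j,\mathcal H\rangle=0$. They form a semialgebraic set of dimension at most
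$$n+2r+m'(d^N-1)<m'd^N.$$
Its projection onto the measurement tensors is therefore Lebesgue-null.

Apply this to every choice of $m'$ measurements. Almost surely, $\|\mathcal A(\mathcal H)\|_0>2k$ for all nonzero $\mathcal H\in\mathbb D_1$. A second tensor $\mathcal X$ with $\|\mathcal A(\mathcal X)-\boldsymbol y\|_0\le k$ would give $\|\mathcal A(\mathcal X-\mathcal X^\star)\|_0\le2k$, a contradiction. ∎
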